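# A One-Flip Proof of False Discovery Rate Control for Conditional Permutation Importance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 4.7 of Reyero Lobo (2024) states that the knockoff threshold, applied to conditional permutation importance (CPI) statistics, controls the false discovery rate (FDR). Its proof asserts a sign symmetry and then invokes the martingale argument of Barber and Candès. We replace the martingale argument with a counting identity, obtained by changing one sign, which computes the FDR exactly.

The asserted symmetry is false, and so is the theorem as printed. A linear model satisfying its assumptions has FDR above $0.98$ at nominal level $0.1$. The printed statement therefore cannot be proved at full strength, and we prove a corrected one. It keeps the sampler, the threshold, the arbitrary regressor and the finite-sample level, and it drops the sign-flip assumption. What changes is the way covariates share test observations.

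**Keywords:** conditional permutation importance, controlled variable selection, knockoffs, false discovery rate.

**Notations.** Superscripts index covariates and subscripts index observations. Deleting coordinate $j$ of a vector $x$ gives $x^{-j}$, and overwriting it with $u$ gives $x[j\leftarrow u]$. We set $a\vee b=\max(a,b)$ and $\min\emptyset=+\infty$. The level $q\in(0,1)$ is fixed. We refer to Reyero Lobo (2024) as [RL].

## 1 Introduction

CPI scores a covariate by the increase in prediction error when that covariate is redrawn given the others. It needs a single fitted model, and the covariates can be treated in parallel. Section 4.4 of [RL] proposes to turn these scores into a selection with an FDR guarantee.

### 1.1 Motivation

Such a guarantee has two parts.

**From symmetry to FDR control:** One must show that the threshold is valid when any null score can be negated without changing the joint law of the scores. [RL] imports this part. Theorem 3.2 proves it in a few lines, with no loss of generality.

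**From the sampler to symmetry:** One must also show that the scores have this symmetry. The scores of [RL] need not have it, and their FDR can approach one (Proposition 4.1). Theorem 3.5 gives a correction.

The complete proof of the corrected theorem consists of the two proofs in Section 3. They use no outside result.

### 1.2 Setting

Let $(X_i,y_i)_{i\le n}$ be i.i.d. test observations distributed as $(X,y)\in\mathbb R^p\times\mathbb R$. The measurable regressor $\widehat m:\mathbb R^p\to\mathbb R$ is trained on independent data and treated as fixed. The null set is $\mathcal H_0=\{j: y\perp\!\!\!\perp X^j\mid X^{-j}\}$.

**Assumption A** (Assumption 3 of [RL])**.** Every covariate can be written $X^j=\nu_{-j}(X^{-j})+\epsilon_j$, with $\epsilon_j$ centered and independent of $X^{-j}$.

As in Section 4.4 of [RL], the sampler is exact:
$$\widetilde X_i^j=\nu_{-j}(X_i^{-j})+\eta_i^j .$$
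Here $\eta_i^j$ has the law of $\epsilon_j$, and the $\eta_i^j$ are independent of each other and of the data.

**Definition 1.1** (CPI statistic)**.**
$$W^j_{\rm CPI}=\frac1n\sum_{i=1}^n\Big[\big(y_i-\widehat m(X_i[j\leftarrow\widetilde X_i^j])\big)^2-\big(y_i-\widehat m(X_i)\big)^2\Big].$$

The case $n=1$ is Definition 4.5 of [RL], which also claims its guarantee for the average.

**Definition 1.2** (Knockoff selection)**.** For $W\in\mathbb R^p$ and $t\in(0,\infty]$, let
$$N_+(t)=\#\{j:W^j\ge t\},\qquad N_-(t)=\#\{j:W^j\le -t\}.$$
Let $\mathcal W$ be the set of nonzero values of $|W^j|$, and put
$$T=\min\{t\in\mathcal W:\ 1+N_-(t)\le q\,N_+(t)\}. \tag{1}$$
The selected set is $\{j:W^j\ge T\}$, so that
$$\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\mathcal H_0:W^j\ge T\}}{N_+(T)\vee1}\right].$$

Since $q<1$, (1) is the threshold (17) of [RL]. Theorem 4.7 of [RL] claims that $\mathrm{FDR}\le q$ for $W=W_{\rm CPI}$, under Assumption A and a sign-flip assumption recalled in Section 4.

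## 2 Related work

### 2.1 The martingale proof

Barber and Candès (2015) bound the false discovery proportion by $q$ times a ratio of null counts. They order the scores, show that this ratio is a reverse-time supermartingale, apply optional stopping, and evaluate a binomial expectation. The recent exposition of Hemerik (2026) follows the same route.

### 2.2 The leave-one-out proof

The simplest earlier proof we know, and the closest to ours, is that of Barber, Candès and Samworth (2020). It also handles approximate symmetry. It starts from a similar ratio and defines one threshold $T_j$ per covariate, by replacing $W^j$ with $|W^j|$. After a sign change in each term, a separate lemma comparing $T_j$ with $T_k$ allows the terms to be summed.

We take from that proof the idea of changing one null sign at a time. Soloff (2026) also uses it, for a different filter and error rate. Our simplification is to apply it to the false discovery proportion itself. All covariates then lead to one explicit threshold, so the intermediate ratio, the thresholds $T_j$ and the comparison lemma are not needed. We know of no earlier statement of the resulting identity (3).

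### 2.3 Scores without joint symmetry

Zhang (2026) shows that marginally symmetric scores can drive the FDR of (1) close to one. Reyero-Lobo, Thirion and Neuvial (2026, Sections 2.3.2 and 3.2) point out that held-out loss differences lack the joint symmetry. They propose Semi-knockoffs, whose exact guarantee assumes access to $\mathbb E[X^j\mid X^{-j},y]$ and relies on the knockoff theorem. Proposition 4.1 adds an explicit FDR violation by the CPI statistic under the hypotheses of [RL].

## 3 First contribution: A short proof of FDR control

Section 3.1 treats the threshold for arbitrary scores, and Section 3.2 applies the result to CPI.

### 3.1 On the threshold: moving the $+1$

**Definition 3.1** (Null symmetry)**.** A random vector $W\in\mathbb R^p$ is *null-symmetric* if, for each $j\in\mathcal H_0$, negating $W^j$ alone preserves the law of $W$.

This is equivalent to the usual requirement that the null coordinates can be multiplied by independent random signs.

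Define a companion threshold by moving the $+1$ in (1) to the other count:
$$U=\min\{t\in\mathcal W:\ N_-(t)\le q\,(1+N_+(t))\}. \tag{2}$$

**Theorem 3.2** (FDR identity)**.** *If $W$ is null-symmetric, then*
$$\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\mathcal H_0:W^j\le-U\}}{1+N_+(U)}\right]\le q. \tag{3}$$

*Proof.* Fix $j\in\mathcal H_0$, negate $W^j$, and mark with a prime everything computed from the new vector. We claim that
$$\frac{\mathbb 1\{W^j\ge T\}}{N_+(T)\vee1}=\frac{\mathbb 1\{W'^j\le-U'\}}{1+N'_+(U')}. \tag{4}$$
If $W^j\le0$, both sides vanish. Otherwise, for $0<t\le W^j$, one score has moved from the positive count to the negative count:
$$N'_-(t)=1+N_-(t),\qquad 1+N'_+(t)=N_+(t).$$
The inequalities defining $T$ and $U'$ thus coincide on $(0,W^j]$, and $\mathcal W'=\mathcal W$. Hence $T\le W^j$ if and only if $U'\le W^j$. In that case $T=U'$ and the denominators agree. This proves (4).

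Take expectations in (4), drop the primes because $W'$ and $W$ have the same law, and sum over $j\in\mathcal H_0$. This gives the equality in (3). The fraction in (3) is at most $q$ by (2) when $U<\infty$, and it is zero when $U=\infty$. □

Ties and zero scores need no separate treatment.

### 3.2 On the statistic: FDR control for the CPI

It remains to produce null-symmetric scores. Exchanging $X^j$ with $\widetilde X^j$ negates $W^j_{\rm CPI}$, but it also changes the other scores, which are evaluated at $X^j$. We remove this side effect.

**Definition 3.3** (Grouped CPI statistic)**.** A set $G$ of covariates is *admissible* if $\nu_{-k}$ does not depend on coordinate $j$ for any distinct $j,k\in G$.

Before looking at the test data, assign an admissible set $G_i$ to each observation, and let $I_j=\{i:j\in G_i\}$. Obtain $\overline X_i$ from $X_i$ by replacing each coordinate $k\in G_i$ with the midpoint $(X_i^k+\widetilde X_i^k)/2$. Set
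$$W^j_{\rm gr}=\frac1{|I_j|\vee1}\sum_{i\in I_j}\Big[\big(y_i-\widehat m(\overline X_i[j\leftarrow\widetilde X_i^j])\big)^2-\big(y_i-\widehat m(\overline X_i[j\leftarrow X_i^j])\big)^2\Big].$$

**Example 3.4** (Admissible sets)**.**

- Singletons are always admissible. With singletons, $W^j_{\rm gr}$ is exactly the CPI statistic of [RL], computed on observations reserved for covariate $j$.
- For independent covariates, $\{1,\dots,p\}$ is admissible, so every score can use the whole test sample.
- For a nondegenerate Gaussian design, $G$ is admissible when $(\Sigma^{-1})_{jk}=0$ for all distinct $j,k\in G$. The design $\Sigma_{jk}=\rho^{|j-k|}$ used in the experiments of [RL] has a tridiagonal inverse. The odd indices and the even indices are then both admissible, so every score can use half of the test sample, whatever $p$ is.

The ingredients of this construction are known. Splitting observations among the color classes of a graph appears in Huang and Janson (2020). Treating the other covariates and their copies symmetrically is the idea behind the Shapley-statistic of [RL, Definition 4.3]; the midpoint replaces its exponential sum. The exchange argument below is that of Candès et al. (2018).

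**Theorem 3.5** (Corrected FDR control for the CPI)**.** *Under Assumption A, for every $\widehat m$, $n$ and $p$, the threshold (1) applied to $W_{\rm gr}$ satisfies $\mathrm{FDR}\le q$.*

*Proof.* Fix $j\in\mathcal H_0$. An observation $i\in I_j$ enters $W_{\rm gr}$ only through the pair $(X_i^j,\widetilde X_i^j)$ and
$$Z_i=\big(X_i^{-j},\,y_i,\,(\widetilde X_i^k)_{k\in G_i\setminus\{j\}}\big).$$
By admissibility, the copies in $Z_i$ are functions of $X_i^{-j}$ and of independent noise. Since $j$ is null, Assumption A shows that, given $Z_i$, the variables $X_i^j$ and $\widetilde X_i^j$ are independent draws from the law of $X_i^j$ given $X_i^{-j}$.

The observations are independent, so exchanging these two variables for all $i\in I_j$ preserves the law of $W_{\rm gr}$. The exchange negates $W^j_{\rm gr}$. It leaves every other score unchanged, because those scores involve each exchanged pair only through its midpoint. Thus $W_{\rm gr}$ is null-symmetric, and Theorem 3.2 applies. □

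**In practice:** Sampling remains parallel and $\widehat m$ is never refitted. The correction also preserves the mean score in the linear model. Suppose that $y=\beta^\top X+\epsilon$ with independent noise, that $\widehat m(x)=\beta^\top x$, and that second moments are finite. With $\Delta^k=\beta_k(X^k-\widetilde X^k)$, a summand of $W_{\rm gr}^j$ equals
$$(\Delta^j)^2+\Delta^j\Big(2\epsilon+\sum_{k\in G\setminus\{j\}}\Delta^k\Big).$$
The variable $\Delta^j$ is centered and independent of the bracket. The mean is therefore $2\beta_j^2\,\mathbb V(\epsilon_j)$, the CPI value found in [RL, Example 2.6].

## 4 Second contribution: Why the printed theorem must be changed

Write
$$R_i=y_i-\widehat m(X_i),\qquad D_i^j=\widehat m(X_i)-\widehat m(X_i[j\leftarrow\widetilde X_i^j]),\qquad C_i^j=2R_i+D_i^j,$$
so that
$$W^j_{\rm CPI}=\frac1n\sum_i D_i^jC_i^j=\frac1n\sum_i\big[(D_i^j)^2+2R_iD_i^j\big]. \tag{5}$$

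Assumption 4 of [RL] asks that multiplying a null difference $D^j=(D_i^j)_{i\le n}$ by an independent random sign preserve its distribution. This can be read at three strengths. For each null $j$, negating $D^j$ alone is required to preserve:

- **(a)** the law of $D^j$, as the assumption is displayed;
- **(b)** the joint law of $D=(D^1,\dots,D^p)$, as in Example 4.6 of [RL];
- **(c)** the joint law of $(D,C)$, or that of $(D,R)$.

Clearly (c) implies (b), and (b) implies (a). Section 4.1 shows that the theorem is false under (b), hence also under (a). Section 4.2 shows that it is true under (c), but for a degenerate reason.

### 4.1 A linear counterexample

Let $X^1,\dots,X^p$ be independent uniform signs. Fix $s\ge0$ and $\delta>0$, and take
$$y=\sum_{j\le s}X^j+\epsilon,\qquad \widehat m(x)=\sum_{j\le s}x^j+\delta\sum_{j>s}x^j,$$
where $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Then $\mathcal H_0=\{j:j>s\}$. For small $\delta$, the regressor is as close as we like to the true regression function.

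**Proposition 4.1** (Failure of FDR control)**.** *This model satisfies Assumption A and (b). For fixed $n$, $s$ and $q$, the FDR of (1) applied to $W_{\rm CPI}$ tends to $1$ as $p\to\infty$, uniformly in $\delta>0$. For $n=1$, $s=0$, $p=100$ and $q=0.1$, it exceeds $0.98$.*

*Proof.* Assumption A holds with $\nu_{-j}=0$. Each $D_i^j$ is a constant multiple of $X_i^j-\widetilde X_i^j$. These variables are independent and symmetric, which gives (b).

For null $j$, the variable $D_i^j$ takes each of the values $\pm2\delta$ with probability $1/4$, and is zero otherwise. For $\sigma\in\{\pm1\}^n$, let
$$K_\sigma=\#\{j>s:D^j=2\delta\sigma\}\sim\mathrm{Bin}(p-s,4^{-n}),\qquad K=\min_\sigma K_\sigma .$$

Put $r=\frac1n\sum_i|R_i|$ and $t=4\delta r+4\delta^2$. By (5), every null score is at least $-4\delta r>-t$, so $N_-(t)\le s$. Now choose $\sigma$ with $\sigma_iR_i=|R_i|$ for all $i$. Every null $j$ with $D^j=2\delta\sigma$ has score exactly $t$, and there are at least $K$ such indices.

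On the event $qK\ge1+s$, it follows that $t\in\mathcal W$ and $T\le t$. At least $K$ nulls and at most $s$ non-nulls are then selected. Hence
$$\mathrm{FDR}\ge\mathbb E\left[\frac{K}{(K+s)\vee1}\,\mathbb 1\{qK\ge1+s\}\right].$$
The law of $K$ does not depend on $\delta$, and $K\to\infty$ in probability as $p\to\infty$. This proves the limit.

In the numerical case, a union bound and Hoeffding's inequality give
$$\mathrm{FDR}\ge1-2\,\mathbb P\big(\mathrm{Bin}(100,\tfrac14)\le9\big)\ge1-2e^{-2\cdot16^2/100}>0.98.\qquad\square$$

The proof in [RL] goes wrong where it identifies joint sign symmetry with the symmetry of each null score separately. In the example every null score is symmetric. But the scores share the residuals $R_i$, and the square in (5) makes the extreme positive null scores larger in magnitude than all the negative ones.

**Remark 4.2** (A trained regressor)**.** The limit also holds for $s=0$ when $\widehat m$ is fitted by ridge regression, without intercept, on a training sample of fixed size. Its coefficients are $\langle u_j,\alpha\rangle$, where $u_j$ is the $j$-th training column and
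$$\alpha=(\mathbf X_{\rm train}\mathbf X_{\rm train}^\top+\lambda I)^{-1}\mathbf y_{\rm train}\neq0\quad\text{almost surely}.$$
They are bounded in absolute value by $\delta:=\|\alpha\|_1$, and they equal $\delta$ when $u_j$ has the signs of $\alpha$. The proof then applies with $K$ equal to the minimum, over pairs of sign vectors $(u,\sigma)$, of $\#\{j:u_j=u,\ (X_i^j-\widetilde X_i^j)_i=2\sigma\}$.

### 4.2 The strongest reading

If $D^j$ can be negated while $C$ is held fixed, then (5) makes $W_{\rm CPI}$ null-symmetric and Theorem 3.2 gives the conclusion of [RL] at once. However, a hypothesis of this strength forces the regressor to ignore every null covariate.

**Proposition 4.3** (Degeneracy of (c))**.** *Under Assumption A and (c), the threshold (1) applied to $W_{\rm CPI}$ has $\mathrm{FDR}=0$. If $p\ge2$, then $D^j=0$ almost surely for every null $j$.*

*Proof.* If $p=1$, the inequality in (1) never holds and nothing is selected.

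Let $p\ge2$ and $j\in\mathcal H_0$. Since $2R=C^k-D^k$ for any $k\ne j$, both forms of (c) imply that $(D_i^j,R_i)$ and $(-D_i^j,R_i)$ have the same law. Therefore $\mathbb E[\operatorname{sign}(D_i^j)\arctan R_i]=0$.

As in the proof of Theorem 3.5, exchanging $X_i^j$ and $\widetilde X_i^j$ preserves their joint law with $(X_i^{-j},y_i)$. It maps $(D_i^j,R_i)$ to $(-D_i^j,R_i+D_i^j)$, so $\mathbb E[\operatorname{sign}(D_i^j)\arctan(R_i+D_i^j)]=0$ as well. Subtracting,
$$\mathbb E\,\big|\arctan(R_i+D_i^j)-\arctan R_i\big|=0 .$$
Thus $D_i^j=0$ almost surely. All null scores vanish, and none is selected. □

## 5 Conclusion / Perspectives

### 5.1 Conclusions

Negating a selected score turns the inequality $1+N_-\le qN_+$ into $N_-\le q(1+N_+)$. This observation proves the validity of the knockoff threshold, and one exchange of variables then gives FDR control for the grouped CPI statistic. Theorem 4.7 of [RL] itself is false under its stated sign-flip assumption, and true but degenerate under the strengthening (c).

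### 5.2 Perspectives

Theorem 3.5 assumes an exact sampler, as the original statement does, so estimation of $\nu_{-j}$ is not covered. When only singletons are admissible, testing every covariate requires $n\ge p$, and splitting the observations can cost power. Finally, our counterexample needs $p$ to be exponential in $n$. It rules out a general guarantee, but it leaves open whether the unmodified statistic controls the FDR approximately for Gaussian designs with large test samples.

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085.

Barber, R. F., Candès, E. J., and Samworth, R. J. (2020). Robust inference with knockoffs. *The Annals of Statistics*, 48(3). arXiv:1801.03896.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80(3):551–577.

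Hemerik, J. (2026). Multiple testing. arXiv:2606.26781.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *The Annals of Statistics*, 48(5). arXiv:1903.02806.

Reyero Lobo, A. D. (2024). *Statistical Inference for Variable Importance in High-Dimensional and Highly Correlated Settings*. Internship report supervised by P. Neuvial and B. Thirion, Université Paris-Saclay.

Reyero-Lobo, A., Thirion, B., and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. *Proceedings of the 43rd International Conference on Machine Learning*. arXiv:2601.23124.

Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
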